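# How Many Terms Can a Structural Projection Use? An Exact Threshold for Inference Based on Constructed Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Linton and Peng (2026) estimate a linear model with endogenous regressors by projecting out $k$ functions from a subspace $\mathcal S$ that contains the conditional mean of the error. Their central limit theorem requires $k^4=o(n)$ and fourth moments for the basis, the regressors and the errors. For every $\mathcal S$, we find the exact threshold $\tau$ for $k/n$ below which every choice of basis is safe. If $k/n$ stays below $\tau$ and the approximation error is $o(n^{-1/2})$ in mean, a bounded version of their instrument gives root-$n$ normal inference under heteroskedasticity. This needs second moments only and no condition on the basis. If $k/n$ stays above $\tau$, there is an orthonormal basis for which no estimator is uniformly consistent. We also give a necessary and sufficient condition for their own estimator to keep its limit law for every basis when $k=o(n)$.

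*Keywords*: Constructed instrument, Leverage, Many regressors, Series estimation

*JEL Classification*: C13, C14, C26

## 1 Introduction

A restriction on the form of endogeneity can take the place of an external instrument. To use such a restriction, one approximates an infinite-dimensional nuisance space by finitely many functions. More functions leave less bias, but they also absorb the variation that identifies the parameter. This paper determines how many can be used.

Let $\mathbf s$ be an observed random vector, and let $\mathbf x=\mathbf x(\mathbf s)\in\mathbb R^d$ with $d$ fixed. Consider
$$y=\mathbf x^\top\boldsymbol\beta_0+m(\mathbf s)+e,\qquad \mathbb E[e|\mathbf s]=0,\qquad m\in\mathcal S,\tag{1.1}$$
where $\mathcal S$ is a known closed subspace of the square integrable functions of $\mathbf s$. Dong, Gao, Linton and Peng (2026), henceforth DGLP, take $\mathbf s=\mathbf x$. They observe that the projection residual $\mathbf z=\mathbf x-\mathcal P_{\mathcal S}(\mathbf x)$ is a valid instrument, which identifies $\boldsymbol\beta_0$ if $\boldsymbol\Sigma_x=\mathbb E[\mathbf z\mathbf z^\top]>\mathbf 0$. Their structural projection (SP) estimator replaces $\mathcal S$ by the span of $k$ basis functions. Their main result, Theorem 3.1 of DGLP, establishes asymptotic normality for $k^4=o(n)$.

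Three strands of the literature allow more terms, and each imposes further structure. The first restricts the basis. Following Newey (1997), Belloni, Chernozhukov, Chetverikov and Kato (2015) reach $k\log k=o(n)$ for bounded or local bases with a well conditioned Gram matrix. The second corrects the bias of least squares. Chang, Kuchibhotla and Rinaldo (2023) go beyond $k=\sqrt n$ under moment conditions on the design. Liu, Li, Gu and Liu (2026) reach $k\asymp n/\log^3n$ for bounded designs.

The third strand is closest to our work. Building on Donald and Newey (1994), Cattaneo, Jansson and Newey (2018) allow $k$ proportional to $n$. They require $\mathbf x$ to have nondegenerate variance conditional on the controls, and they bound conditional fourth moments. Their standard errors need all leverages to be below $1/2$, a condition relaxed by Jochmans (2022). In model (1.1), however, the controls may determine $\mathbf x$ completely, and then this theory does not apply.

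Our contributions are as follows.

**a**: We define an identification margin $\tau$, which depends on $\mathcal S$, $\mathbf x$ and the law of $\mathbf s$, but not on a basis.

**b**: We obtain feasible root-$n$ inference for every basis when $\limsup k/n<\tau$. Only unconditional second moments are used, and nothing is assumed about leverages, Gram matrices or conditional variation.

**c**: We prove that $\tau$ is the exact threshold for every $\mathcal S$, by a lower bound that covers all estimators.

**d**: We characterize the models in which DGLP's conclusions hold for the SP estimator itself for every basis when $k=o(n)$.

**e**: Under DGLP's own conditions on the basis and the bias, and regularity of the truncated residuals, we show that $k^2=o(n)$ is the sharp range.

Results **b** and **d** use a bias condition different from DGLP's; Remark 3.2 compares the two.

Section 2 introduces $\tau$ and computes it in examples. Section 3 gives the estimation theory, and Section 4 concludes. Appendices A and B contain the proofs for Section 3.

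We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $|\mathbf A|_\infty$ for the largest absolute entry of $\mathbf A$. If $\mathbf A$ has $n$ rows, then $\|\mathbf A\|_n=\|\mathbf A\|/\sqrt n$, and $\mathbf A\circ\mathbf u$ is $\mathbf A$ with row $i$ multiplied by $u_i$. Matrix inequalities are in the positive semidefinite order, and $C$ is a generic constant.

## 2 Linear Model Identification

### 2.1 Examples of nuisance spaces

**Example 2.1.1** (Invariance and partially linear models). Let $\mathcal S$ consist of all square integrable functions of a variable $t=t(\mathbf s)$ that has no atoms. The choice $t=|x|$ gives the even functions considered by DGLP.

**Example 2.1.2** (Additive confounding). Let $\mathbf s=(s_1,s_2)$ have any Lebesgue density, and let $x=s_1s_2$ be square integrable. Let $\mathcal S$ be the closure of the functions $g_1(s_1)+g_2(s_2)$. Once the controls determine $s_1$ and $s_2$, the regressor has zero conditional variance.

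**Example 2.1.3** (One omitted frequency). Let $x\sim U[0,\pi]$, and let $\mathcal S$ be the closed span of $\{\cos(jx):j\ge0,\ j\ne1\}$.

**Example 2.1.4** (Parametric confounding). Let $\mathcal S$ be finite dimensional.

### 2.2 The identification margin

**Assumption 2.1.** The pairs $(y_i,\mathbf s_i)$ are i.i.d. and satisfy (1.1). Moreover, $\mathbb E\|\mathbf x\|^2+\mathbb E[e^2]<\infty$, $\sigma^2(\mathbf s)=\mathbb E[e^2|\mathbf s]>0$ almost surely, and $\boldsymbol\Sigma_x>\mathbf 0$.

This assumption is maintained throughout.

**Definition 2.1.** An *$\eta$-cover* consists of a unit vector $\mathbf a\in\mathbb R^d$, a function $g\in\mathcal S$, and a vector $\mathbf h$ of finitely many functions in $\mathcal S$, such that
$$\mathbb P\big\{(\mathbf a^\top\mathbf x-g)^2>\eta(1+\|\mathbf h\|^2)\big\}\le\eta,\tag{2.1}$$
$$\mathbb E\Big[\frac{\mathbf h\mathbf h^\top}{1+\|\mathbf h\|^2}\Big]\le\eta\mathbf I.\tag{2.2}$$
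Its *size* is $\mathbb P(\|\mathbf h\|>1)$. With $\inf\emptyset=\infty$, the *identification margin* is
$$\tau=\lim_{\eta\downarrow0}\ \inf\{\text{size of an }\eta\text{-cover}\}\in[0,1]\cup\{\infty\}.$$

The infimum is nondecreasing as $\eta\downarrow0$, so the limit exists. Condition (2.1) says that $g$ imitates the structural index outside the region $\{\|\mathbf h\|>1\}$. Condition (2.2) says that independent draws from this region give nearly orthogonal vectors $\mathbf h$, so that each such observation can be fitted separately.

Let $\mathcal S^\circ$ be the set of square integrable functions that are limits *in probability* of elements of $\mathcal S$. It is a closed subspace containing $\mathcal S$.

**Lemma 2.1.** *(i) We have $\tau>0$ if and only if $\mathbf a^\top\mathbf x\notin\mathcal S^\circ$ for all $\mathbf a\ne\mathbf 0$.*

*(ii) For every square integrable $\xi=\xi(\mathbf s)$,*
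$$\lim_{\epsilon\downarrow0}\ \inf\big\{\mathbb E[(\xi-g)^21_B]:g\in\mathcal S,\ \mathbb P(B^c)\le\epsilon\big\}\ \ge\ \inf_{g\in\mathcal S^\circ}\mathbb E[(\xi-g)^2],$$
*where $B$ ranges over events determined by $\mathbf s$.*

Thus $\tau>0$ is DGLP's identification condition with closure in mean square replaced by closure in probability. When $\tau=0$, identification rests on arbitrarily rare events, a difficulty familiar from Bahadur and Savage (1956).

**Lemma 2.2.** *In Example 2.1.1, $\mathcal S^\circ=\mathcal S$ and*
$$\tau=\min_{\|\mathbf a\|=1}\mathbb P\{\operatorname{var}(\mathbf a^\top\mathbf x|t)>0\}.$$
*In Examples 2.1.2, 2.1.3 and 2.1.4, $\tau$ equals $1$, $0$ and $\infty$, respectively.*

For even functions of a regressor with density $f$, this gives $\tau=\mathbb P\{f(-x)>0\}$. Every value in $(0,1]$ therefore occurs.

*Proof of Lemma 2.1.* (i) If $\mathbf a^\top\mathbf x\in\mathcal S^\circ$ for a unit vector $\mathbf a$, there are covers with $\mathbf h=0$ for every $\eta$. Conversely, let $\tau=0$. Take $\eta_l$-covers with $\eta_l\to0$, sizes tending to zero, and $\mathbf a_l\to\mathbf a$. By (2.1), $g_l\to_P\mathbf a^\top\mathbf x$.

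(ii) Call the left side $D$. Choose $r_l=(\xi-g_l)1_{B_l}$ with $\mathbb P(B_l^c)\le2^{-l}$ and $\mathbb E[r_l^2]\to D$. A subsequence converges weakly to some $r$ with $\mathbb E[r^2]\le D$. By Mazur's lemma, convex combinations of $\{r_j:j\ge l\}$ converge to $r$ in mean square as $l\to\infty$. They equal the same combinations of the $\xi-g_j$ outside an event of probability at most $2^{1-l}$. Hence $\xi-r\in\mathcal S^\circ$. ∎

*Proof of Lemma 2.2.* In Example 2.1.1, a limit in probability of functions of $t$ is a function of $t$, so $\mathcal S^\circ=\mathcal S$. Given $\mathbf a$, partition $\{\operatorname{var}(\mathbf a^\top\mathbf x|t)>0\}$ into $t$-events $C_1,\dots,C_N$ of probability at most $\eta$. Take $g=\mathbb E[\mathbf a^\top\mathbf x|t]$ and $\mathbf h=R(1_{C_1},\dots,1_{C_N})^\top$. For large $R$ this is an $\eta$-cover, which proves the upper bound on $\tau$.

For the lower bound, take $\eta_l$-covers with $\eta_l\to0$, sizes tending to $\tau$, and $\mathbf a_l\to\mathbf a$. Let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $t$. By (2.1),
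$$\mathbb P\big\{\|\mathbf h_l\|\le1,\ |\mathbf a_l^\top(\mathbf x-\mathbf x')|>\sqrt{8\eta_l}\big\}\le2\eta_l .$$
Hence $\mathbb E[1\{\|\mathbf h_l\|\le1\}p(t)]\to0$, where $p(t)=\mathbb P(\mathbf a^\top\mathbf x\ne\mathbf a^\top\mathbf x'|t)$. It follows that $\tau\ge\mathbb P\{p(t)>0\}$, and $p(t)>0$ exactly when $\operatorname{var}(\mathbf a^\top\mathbf x|t)>0$.

In Example 2.1.2, a partition of the range of $s_1$ gives $\tau\le1$ in the same way. Suppose $\tau<1$. Then there is $p>0$ such that, for each $\epsilon>0$, some additive $g$ makes the set $E=\{|x-g|\le\epsilon\}$ have probability at least $p$. By absolute continuity, $E$ has standard Gaussian measure at least some $p'>0$ that does not depend on $\epsilon$.

Draw $s_1,s_1',s_2,s_2'$ independently from $N(0,1)$. By two applications of the Cauchy–Schwarz inequality, all four corners of the resulting rectangle lie in $E$ with probability at least $p'^4$. The alternating sum of $g$ over the corners is zero, so on this event $|(s_1-s_1')(s_2-s_2')|\le4\epsilon$. This is impossible for small $\epsilon$.

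In Example 2.1.3, choose $c_\epsilon$ to make $x-c_\epsilon1\{x<\epsilon\}$ orthogonal to $\cos x$. This function is in $\mathcal S$ and tends to $x$ in probability, so $\tau=0$.

In Example 2.1.4, the matrix in (2.2) has rank at most $\dim\mathcal S$. Taking its trace shows that an $\eta$-cover has size at most $2\eta\dim\mathcal S$, so $\tau\in\{0,\infty\}$. A finite-dimensional space is closed in probability, and Lemma 2.1(i) gives $\tau=\infty$. ∎

## 3 Estimation and Inference

### 3.1 Estimation theory with proportionally many terms

A *dictionary* is any sequence $\psi_1,\psi_2,\dots$ in $\mathcal S$ with dense span. It need not be orthogonal or linearly independent. Let $k=k_n\to\infty$, and put
$$\mathbf v=(\psi_1,\dots,\psi_k)^\top,\qquad\mathcal S_k=\operatorname{span}\{\psi_1,\dots,\psi_k\},\qquad\delta_k=m-\mathcal P_{\mathcal S_k}(m).$$
Stack the observations in $\mathbf y,\mathbf X,\mathbf V$. Let $\mathbf P_v$ project on the columns of $\mathbf V$, and put $\mathbf M_v=\mathbf I-\mathbf P_v$. The SP estimator is
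$$\widehat{\boldsymbol\beta}_{\rm SP}=(\mathbf X^\top\mathbf M_v\mathbf X)^{-1}\mathbf X^\top\mathbf M_v\mathbf y .$$
It equals $\mathbf W^\top\mathbf y/n$, where $\mathbf W$ is the element of smallest norm in the set of normalized instruments
$$\mathcal W=\{\mathbf W\in\mathbb R^{n\times d}:\ \mathbf V^\top\mathbf W=\mathbf 0,\ \mathbf W^\top\mathbf X=n\mathbf I_d\}.$$

We add one constraint. Fix any $\kappa\ge1$, let $\widehat b=\min_{\mathbf W\in\mathcal W}|\mathbf W|_\infty$, and define
$$\widehat{\mathbf W}=\arg\min\{\|\mathbf W\|^2:\mathbf W\in\mathcal W,\ |\mathbf W|_\infty\le\kappa\widehat b\},\qquad\widetilde{\boldsymbol\beta}=\widehat{\mathbf W}^\top\mathbf y/n .$$
This takes one linear and one quadratic program. If the added constraint is slack, $\widetilde{\boldsymbol\beta}$ is the SP estimator. Bounded instruments of this type go back to regression rank scores (Gutenbrunner and Jurečková, 1992), and capped balancing weights appear in Athey, Imbens and Wager (2018). The point to be proved is that $\widehat b$ stays bounded.

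For standard errors, let $\widetilde e_i$ be the least squares residuals of $y$ on $\mathbf x$ and the first $k_0=\lfloor\min(k,n)^{1/2}\rfloor$ dictionary terms. With $\widehat{\mathbf w}_i^\top$ the rows of $\widehat{\mathbf W}$, put $\widehat{\boldsymbol\Gamma}=n^{-1}\sum_i\widehat{\mathbf w}_i\widehat{\mathbf w}_i^\top\widetilde e_i^2$.

**Theorem 3.1.** *Suppose that $\limsup k/n<\tau$, or that $\tau=\infty$. The following hold for every dictionary.*

*(i) There is a constant $C$ such that, with probability tending to one, $\mathcal W$ is nonempty, $|\widehat{\mathbf W}|_\infty\le C$ and $\mathbf X^\top\mathbf M_v\mathbf X/n\ge C^{-1}\mathbf I_d$.*

*(ii) If $\inf_{g\in\mathcal S_k}\mathbb E|m-g|=o(n^{-1/2})$, then $\widehat{\boldsymbol\Gamma}$ and $\widehat{\boldsymbol\Gamma}^{-1}$ are $O_P(1)$, and*
$$\widehat{\boldsymbol\Gamma}^{-1/2}\sqrt n\,(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)\to_{\mathcal D}N(\mathbf 0,\mathbf I_d).$$

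*(iii) If $\sigma^2(\cdot)$ is bounded and $\|\delta_k\|_2=O(n^{-1/2})$, then $\widehat{\boldsymbol\beta}_{\rm SP}-\boldsymbol\beta_0=O_P(n^{-1/2})$.*

The next theorem shows that $\tau$ cannot be increased in any model.

**Theorem 3.2.** *Let $e\sim N(0,1)$ be independent of $\mathbf s$. Suppose that $\liminf k/n>\tau$, or that $\tau=0$. Then there are an orthonormal basis of $\mathcal S$ with $m\in\mathcal S_1$ and a subsequence of sample sizes along which the following hold.*

*(i) The smallest eigenvalue of $\mathbf X^\top\mathbf M_v\mathbf X$ tends to zero in probability. Hence $\widehat{\boldsymbol\beta}_{\rm SP}$ is undefined or diverges.*

*(ii) Every estimator $\check{\boldsymbol\beta}$ satisfies*
$$\sup_{\|\boldsymbol\beta\|\le1,\ g\in\mathcal S_k}\mathbb P_{\boldsymbol\beta,g}\big(\|\check{\boldsymbol\beta}-\boldsymbol\beta\|\ge\tfrac12\big)\ge\tfrac12-o(1),$$
*where $\mathbb P_{\boldsymbol\beta,g}$ refers to (1.1) with $(\boldsymbol\beta_0,m)=(\boldsymbol\beta,g)$.*

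**Remark 3.1.** (i) The error $\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0$ is the same for all $\boldsymbol\beta_0$ and all $m\in\mathcal S_k$. Below $\tau$, the root-$n$ rate is therefore uniform over the class in Theorem 3.2(ii).

(ii) In Example 2.1.2, Theorem 3.1 allows any $\limsup k/n<1$, any additive dictionary and any joint density. In Example 2.1.1 with positive definite conditional variance, it gives the range $\limsup k/n<1$ of Cattaneo, Jansson and Newey (2018). Those authors ask whether unconditional moments can replace their conditional ones (Section 3.2.2 of the arXiv version). Theorem 3.1(ii) shows that they can for $\widetilde{\boldsymbol\beta}$ when the model does not change with $n$.

(iii) The threshold concerns guarantees that hold for all dictionaries. A particular dictionary may work beyond it.

### 3.2 The limit law of the SP estimator

Let $\widehat{\mathbf e}=\mathbf M_v(\mathbf y-\mathbf X\widehat{\boldsymbol\beta}_{\rm SP})$, $\widehat{\boldsymbol\Omega}=\operatorname{diag}(\widehat e_i^2)$ and $\boldsymbol\Gamma_x=\mathbb E[\mathbf z\mathbf z^\top e^2]$. For i.i.d. data, the conclusions of DGLP's theorem amount to
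$$\begin{gathered}\sqrt n(\widehat{\boldsymbol\beta}_{\rm SP}-\boldsymbol\beta_0)\to_{\mathcal D}N(\mathbf 0,\boldsymbol\Sigma_x^{-1}\boldsymbol\Gamma_x\boldsymbol\Sigma_x^{-1}),\\ \tfrac1n\mathbf X^\top\mathbf M_v\mathbf X\to_P\boldsymbol\Sigma_x,\qquad\tfrac1n\mathbf X^\top\mathbf M_v\widehat{\boldsymbol\Omega}\mathbf M_v\mathbf X\to_P\boldsymbol\Gamma_x.\end{gathered}\tag{3.1}$$

**Theorem 3.3.** *Let $\sigma^2(\cdot)$ be bounded.*

*(i) If $\mathbf z\perp\mathcal S^\circ$, then (3.1) holds for every dictionary, provided that $k=o(n)$ and $\|\delta_k\|_2=o(n^{-1/2})$.*

*(ii) Otherwise, for every sequence $k\to\infty$ there is an orthonormal basis with $m\in\mathcal S_1$ for which $\mathbf X^\top\mathbf M_v\mathbf X/n$ does not converge to $\boldsymbol\Sigma_x$. If $e\sim N(0,1)$ is independent of $\mathbf s$, the limit law in (3.1) also fails.*

The condition in (i) holds whenever $\mathcal S$ is closed in probability, as in Examples 2.1.1 and 2.1.4.

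We finally return to DGLP's conditions on the basis and the bias. Put $\mathbf z_k=\mathbf x-\mathcal P_{\mathcal S_k}(\mathbf x)$ and $b_k=\|\mathbf z_k\|_4\|e+\delta_k\|_4$.

**Assumption 3.1.** (i) The $\psi_j$ are orthonormal with $\sup_j\mathbb E[\psi_j^4]<\infty$, and $\mathbf x$ and $e$ have fourth moments. (ii) $\sum_{j>k}\boldsymbol\lambda_j\gamma_j=o(n^{-1/2})$, where $\boldsymbol\lambda_j=\mathbb E[\mathbf x\psi_j]$ and $\gamma_j=\mathbb E[m\psi_j]$. (iii) $\mathbb E[m^4]<\infty$, and $\mathbf z_k(e+\delta_k)\to\mathbf ze$ in mean square.

Parts (i) and (ii) are DGLP's conditions for i.i.d. data. Part (iii) is not in their list, although their proof uses the related property $\mathbb E[\delta_k^4]\to0$.

**Theorem 3.4.** *Under Assumption 3.1, (3.1) holds if $kb_k=o(\sqrt n)$. This condition follows from $k^4=o(n)$, and it reduces to $k^2=o(n)$ when $b_k$ is bounded. There is a model satisfying Assumption 3.1, with $b_k$ constant, in which (3.1) fails whenever $k^2/n\not\to0$.*

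**Remark 3.2.** Suppose that the sum in Assumption 3.1(ii) is of order $k^{-\alpha}$. DGLP need $\alpha>2$, while Theorem 3.4 with bounded $b_k$ needs $\alpha>1$. When $\tau>0$, Theorem 3.1 with $k$ proportional to $n$ needs only $\|\delta_k\|_1=o(k^{-1/2})$, with no condition on the $\boldsymbol\lambda_j$. On the other hand, Theorems 3.1 and 3.3 gain nothing from fast decay of the $\boldsymbol\lambda_j$. Assumption 3.1(ii) does, as do the product conditions used for partially linear models and for bias-corrected estimators.

## 4 Conclusions and Extensions

The number of terms that a structural projection can safely use is governed by the margin $\tau$. Below $\tau n$ terms, every dictionary that approximates $m$ well enough supports root-$n$ inference under second moments. Above $\tau n$ terms, some dictionary rules out uniformly consistent estimation.

We have not treated the boundary $k/n\to\tau\in(0,1]$. When $k$ is proportional to $n$, we prove normality for $\widetilde{\boldsymbol\beta}$ but only the rate for $\widehat{\boldsymbol\beta}_{\rm SP}$. Our standard errors also use the fact that $m$ does not change with $n$.

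## Appendix A: Residual variation below and above the margin

For a positive definite $\mathbf A$, write $q_{\mathbf A}=\mathbf v^\top\mathbf A^{-1}\mathbf v$, a function of $\mathbf s$. For an index set $J$, let $\mathbf G_J=\sum_{i\in J}\mathbf v_i\mathbf v_i^\top$. The symbols $\mathbb P_{\mathbf s}$ and $\mathbb E_{\mathbf s}$ refer to a fresh draw of $\mathbf s$, with the sample held fixed.

To avoid singular matrices, fix $\rho>0$ and put $\mathbf A_i=\rho\mathbf I+\mathbf G_{\{1,\dots,i\}}$. For a function $\xi$ of $\mathbf s$, let
$$R_i=\min_{\boldsymbol\gamma}\Big\{\sum_{l\le i}(\xi_l-\mathbf v_l^\top\boldsymbol\gamma)^2+\rho\|\boldsymbol\gamma\|^2\Big\},$$
and let $\widehat g_i\in\mathcal S$ be the fitted function. The recursive least squares identity is
$$R_i-R_{i-1}=\frac{\{\xi_i-\widehat g_{i-1}(\mathbf s_i)\}^2}{1+q_{\mathbf A_{i-1}}(\mathbf s_i)}.\tag{A.1}$$
As $\rho\downarrow0$, $R_n$ decreases to $\|\mathbf M_v\boldsymbol\xi\|^2$. None of the bounds below depends on $\rho$.

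**Proposition A.1.** *Let $0<c<\tau$, or let $c=\tau=\infty$. There are $\nu>0$ and $n_0$ such that, for all $n\ge n_0$, any $k\le cn$ functions in $\mathcal S$ and any unit vector $\mathbf a$,*
$$\mathbb P\big(\|\mathbf M_v\mathbf X\mathbf a\|^2<\nu n\big)\le e^{-\nu n}.$$

The proof combines several known devices. These are exchangeability of leverages (Forster and Warmuth, 2002), determinant exchange from optimal design (Madan et al., 2019), sample compression (Littlestone and Warmuth, 1986), and a scatter equation of the type in Maronna (1976). Steps 1 and 2 give an analogue for leverage of the bound of Campi and Garatti (2008) for convex programs.

*Proof.* If $\tau\le1$, choose $c'\in(c,\tau)$ and then $\epsilon\in(0,1/4)$ with
$$(1+\epsilon)\Big(\frac c{1-3\epsilon}+\epsilon\Big)+\epsilon\le c'.$$
If $\tau=\infty$, take $c'=1$ and $\epsilon=1/5$. In both cases choose $\eta>0$ such that no $\eta$-cover has size at most $c'$.

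Put $L=1+2/\epsilon$, $N=\lfloor\epsilon n\rfloor$ and $n_1=n-3N$. Split the sample into consecutive blocks $I_1,\dots,I_4$ of sizes $n_1,N,N,N$. Let $\mathbf A^{(r)}=\rho\mathbf I+\mathbf G_{I_1\cup\dots\cup I_r}$. Call an event *negligible* if its probability is exponentially small in $n$, uniformly in $\rho$, $\mathbf a$ and the $k$ functions.

Steps 1 and 2 show that, outside a negligible event,
$$\mathbb P_{\mathbf s}(q_{\mathbf A^{(2)}}>L)\le c'.\tag{A.2}$$
They are not needed when $\tau=\infty$.

*Step 1: bounded leverage after a low-rank correction.* Let $j=\lceil\zeta N\rceil$, where $\zeta>0$ is chosen in Step 2. Pool $I_1$ with $j$ auxiliary independent draws of $\mathbf s$. The leverages in the pooled sample, computed with the ridge $\rho\mathbf I$, are exchangeable, lie in $[0,1]$ and sum to at most $k$. Let $T$ be their sum over the auxiliary draws.

Given the unordered pooled sample, $T$ is a sum of $j$ draws without replacement. By Hoeffding (1963, Theorem 4), its moment generating function is at most that of the sum with replacement. Hence
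$$\mathbb E\exp\{\theta(T-jk/n_1)\}\le\exp(\theta^2j/8),\qquad\theta>0.$$
By Jensen's inequality, the same bound holds with $\mathbb E[T|I_1]$ in place of $T$. So $\mathbb E[T|I_1]/j\le k/n_1+\epsilon$, except with probability $e^{-2\epsilon^2j}$. Condition on such a block $I_1$.

The leverage of the last auxiliary draw is $q/(1+q)$, where $q=q_{\mathbf A^{(1)}+\mathbf G}$ and $\mathbf G$ is the Gram matrix of the other $j-1$ auxiliary draws. Therefore some fixed $\mathbf G\ge\mathbf 0$ of rank less than $j$ satisfies $\mathbb E_{\mathbf s}[q/(1+q)]\le k/n_1+\epsilon$. By Markov's inequality, the set
$$\mathcal B=\{q_{\mathbf A^{(1)}+\mathbf G}\le1/\epsilon\}$$
has $\mathbb P_{\mathbf s}(\mathcal B^c)\le c'-\epsilon$.

*Step 2: replacing the correction by data.* For $J\subset I_2$, let
$$\mathcal D_J=\mathcal B\cap\{q_{\mathbf A^{(1)}+\mathbf G_J}>L\},$$
and put $p=\lceil2(1+1/\epsilon)j\rceil$. We claim that some $J$ with $|J|\le p$ has $\mathbf s_i\notin\mathcal D_J$ for all $i\in I_2\setminus J$.

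If at most $p$ points of $I_2$ lie in $\mathcal B$, take all of them. Otherwise, let $J$ maximize $\det(\mathbf A^{(1)}+\mathbf G_J)$ over sets of $p$ such points. Let $i$ be another such point, and put
$$J'=J\cup\{i\},\qquad\mathbf C=\mathbf A^{(1)}+\mathbf G_{J'},\qquad\ell_r=q_{\mathbf C}(\mathbf s_r).$$
Since $\det(\mathbf C-\mathbf v_r\mathbf v_r^\top)=(1-\ell_r)\det\mathbf C$, maximality gives $\ell_i=\min_{r\in J'}\ell_r$.

For $r\in J'$ we have $\mathbf C+\mathbf G\ge\mathbf A^{(1)}+\mathbf G+\mathbf v_r\mathbf v_r^\top$ and $\mathbf s_r\in\mathcal B$. The Sherman–Morrison formula gives $q_{\mathbf C+\mathbf G}(\mathbf s_r)\le1/(1+\epsilon)$. Also, since $\mathbf G_{J'}\le\mathbf C$,
$$\operatorname{tr}\mathbf G_{J'}\{\mathbf C^{-1}-(\mathbf C+\mathbf G)^{-1}\}\le\operatorname{tr}\mathbf G(\mathbf C+\mathbf G)^{-1}\le j .$$
Thus $\sum_{r\in J'}\ell_r\le(p+1)/(1+\epsilon)+j$, and so $\ell_i\le(2+\epsilon)/(2+2\epsilon)$. Therefore $q_{\mathbf A^{(1)}+\mathbf G_J}(\mathbf s_i)=\ell_i/(1-\ell_i)\le L$. This proves the claim.

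For a fixed $J$, the set $\mathcal D_J$ is independent of the points in $I_2\setminus J$. Consider the event that some $J$ with $|J|\le p$ has $\mathbb P_{\mathbf s}(\mathcal D_J)>\epsilon$ while all those points miss $\mathcal D_J$. Its probability is at most
$$(\mathrm eN/p)^p(1-\epsilon)^{N-p},$$
which is negligible if $\zeta$ is small enough in terms of $\epsilon$. Outside this event, the set $J$ of the claim has $\mathbb P_{\mathbf s}(\mathcal D_J)\le\epsilon$. Since $\{q_{\mathbf A^{(2)}}>L\}\subset\mathcal B^c\cup\mathcal D_J$, (A.2) follows.

*Step 3: a vector $\mathbf h$ satisfying (2.2).* Condition on blocks $I_1,I_2$ for which (A.2) holds, and consider the equation
$$\mathbf B=\mathbf A^{(2)}+\eta^{-1}\,\mathbb E_{\mathbf s}\Big[\frac{\mathbf v\mathbf v^\top}{1+q_{\mathbf B}}\Big].\tag{A.3}$$
The right side is continuous and increasing in $\mathbf B$, and it is at most $\mathbf A^{(2)}+\eta^{-1}\mathbb E[\mathbf v\mathbf v^\top]$. Iteration from $\mathbf A^{(2)}$ therefore converges to a solution $\mathbf B\ge\mathbf A^{(2)}$.

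Put $\mathbf h=(L\mathbf B)^{-1/2}\mathbf v$. By (A.2), $\mathbb P_{\mathbf s}(\|\mathbf h\|>1)\le c'$. By (A.3) and $L\ge1$,
$$\mathbb E_{\mathbf s}\Big[\frac{\mathbf h\mathbf h^\top}{1+\|\mathbf h\|^2}\Big]=\mathbf B^{-1/2}\,\mathbb E_{\mathbf s}\Big[\frac{\mathbf v\mathbf v^\top}{L+q_{\mathbf B}}\Big]\mathbf B^{-1/2}\le\eta\mathbf I .$$
No $\eta$-cover has size at most $c'$, so (2.1) must fail. That is,
$$\mathbb P_{\mathbf s}\big\{(\mathbf a^\top\mathbf x-g)^2>\eta(1+\|\mathbf h\|^2)\big\}>\eta\qquad\text{for every }g\in\mathcal S.\tag{A.4}$$

Next let $\mathbf f=\mathbf B^{-1/2}\mathbf v/\sqrt{1+q_{\mathbf B}}$, so that $\|\mathbf f\|\le1$. The quantity $\|N^{-1}\sum_{i\in I_3}\mathbf f_i\mathbf f_i^\top-\mathbb E_{\mathbf s}[\mathbf f\mathbf f^\top]\|$ has mean at most $N^{-1/2}$, and one observation changes it by at most $2/N$. By the bounded differences inequality, it is at most $\eta/2$ outside a negligible event. For $N\ge1/\eta$, (A.3) then gives
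$$\mathbf B^{-1/2}\mathbf A^{(3)}\mathbf B^{-1/2}\ge\mathbf B^{-1/2}\mathbf A^{(2)}\mathbf B^{-1/2}+\frac1{\eta N}\sum_{i\in I_3}\mathbf f_i\mathbf f_i^\top\ge\tfrac12\mathbf I .$$
Consequently $1+q_{\mathbf A_{i-1}}\le2L(1+\|\mathbf h\|^2)$ for all $i\in I_4$.

*Step 4: growth of the residual sum of squares.* Use (A.1) with $\xi=\mathbf a^\top\mathbf x$, and (A.4) with $g=\widehat g_{i-1}$. For each $i\in I_4$, the increment $R_i-R_{i-1}$ exceeds $\eta/(2L)$ with conditional probability greater than $\eta$. The number of such increments stochastically dominates a binomial $(N,\eta)$ variable. Hence $R_n\ge\eta^2N/(4L)$ outside a negligible event. Letting $\rho\downarrow0$ completes the proof. ∎

**Proposition A.2.** *Let $\tau<c<\infty$. For large $n$ there are nonrandom unit vectors $\mathbf a_n$ and nonrandom subspaces $\mathcal T_n\subset\mathcal S$ with $\dim\mathcal T_n\le cn$, such that*
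$$\min_{g\in\mathcal T_n}\sum_{i=1}^n\{\mathbf a_n^\top\mathbf x_i-g(\mathbf s_i)\}^2\to_P0 .$$

*Proof.* Fix $\tau<c_1<c_2<c$. With $\eta=n^{-4}$, take an $\eta$-cover $(\mathbf a_n,g,\mathbf h)$ of size at most $c_1$. Define
$$r=\mathbf a_n^\top\mathbf x-g,\qquad\bar r=\frac r{\sqrt{1+\|\mathbf h\|^2}},\qquad\bar{\mathbf h}=\frac{\mathbf h}{\sqrt{1+\|\mathbf h\|^2}},\qquad I=\{i:\|\mathbf h_i\|>1\}.$$
Let $\bar{\mathbf H}$ and $\bar{\mathbf r}$ stack $\bar{\mathbf h}_i^\top$ and $\bar r_i$ over $i\in I$.

By (2.2), $\mathbb E[(\bar{\mathbf h}_1^\top\bar{\mathbf h}_2)^2]=\operatorname{tr}\{(\mathbb E[\bar{\mathbf h}\bar{\mathbf h}^\top])^2\}\le\eta$. So the off-diagonal part of $\bar{\mathbf H}\bar{\mathbf H}^\top$ has norm $o_P(1)$, while its diagonal entries exceed $1/2$. Together with (2.1) and Chebyshev's inequality, this shows that, with probability tending to one,
$$|I|\le c_2n,\qquad\max_{i\le n}\bar r_i^2\le\eta,\qquad\bar{\mathbf H}\bar{\mathbf H}^\top\ge\tfrac14\mathbf I .$$

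Let $\boldsymbol\Xi$ be an independent matrix of standard normal entries with $K=\lceil c_2n\rceil+2$ columns, and put $\mathbf Q=\bar{\mathbf H}\boldsymbol\Xi$. On the event above, the formula for the mean of an inverse Wishart matrix gives
$$\mathbb E[(\mathbf Q\mathbf Q^\top)^{-1}\,|\,\mathbf s_1,\dots,\mathbf s_n]=\frac{(\bar{\mathbf H}\bar{\mathbf H}^\top)^{-1}}{K-|I|-1}\le4\mathbf I .$$
The shortest solution of $\mathbf Q\boldsymbol\gamma=\bar{\mathbf r}$ therefore has $\|\boldsymbol\gamma\|^2=O_P(n\eta)$. If $I$ is empty, take $\boldsymbol\gamma=\mathbf 0$.

The residual $r_i-\mathbf h_i^\top\boldsymbol\Xi\boldsymbol\gamma$ vanishes for $i\in I$. For $i\notin I$ we have $r_i^2\le2\eta$, and $\sum_{i\notin I}\|\boldsymbol\Xi^\top\mathbf h_i\|^2=O_P(nK)$. The residual sum of squares is thus $O_P(n^3\eta)=o_P(1)$.

Let $\mathcal T_n$ be spanned by $g$ and the $K$ entries of $\boldsymbol\Xi^\top\mathbf h$. By Fubini's theorem, the convergence holds for some nonrandom choice of $\boldsymbol\Xi$ for each $n$. ∎

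**Lemma A.1.** *Let $\mathcal S$ be infinite dimensional, and let $\mathcal T_n\subset\mathcal S$ be subspaces with $k_n-\dim\mathcal T_n\to\infty$. There is an orthonormal basis of $\mathcal S$ with $m\in\mathcal S_1$ and $\mathcal T_n\subset\mathcal S_{k_n}$ for infinitely many $n$.*

*Proof.* Let $f_1,f_2,\dots$ be dense in $\mathcal S$, and start a list with $m$. At stage $l$, choose $n_l>n_{l-1}$ such that the current length of the list is at most $k_{n_l}-\dim\mathcal T_{n_l}$. Append a basis of $\mathcal T_{n_l}$, and then $f_l$. Apply Gram–Schmidt orthogonalization to the resulting sequence, dropping dependent terms. ∎

## Appendix B: Proofs for Section 3

Write $\sigma_i=\sigma(\mathbf s_i)$. By the *design* we mean $(\mathbf s_1,\dots,\mathbf s_n)$. We use the following fact twice. If $\mathbf H$ is a projection matrix of rank $o(n)$ and $\phi\ge0$ is integrable, then
$$\frac1n\sum_iH_{ii}\phi(\mathbf s_i)\to_P0.\tag{B.1}$$
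Indeed, for every $M$ the left side is at most $M\operatorname{rank}(\mathbf H)/n+n^{-1}\sum_i\phi(\mathbf s_i)1\{\phi(\mathbf s_i)>M\}$.

*Proof of Theorem 3.1.* (i) Choose $c$ strictly between $\limsup k/n$ and $\tau$, or $c=\infty$ if $\tau=\infty$. Take $\nu$ from Proposition A.1, and define
$$D(\mathbf a)=\min_{\boldsymbol\gamma}\frac1n\sum_i|\mathbf a^\top\mathbf x_i-\mathbf v_i^\top\boldsymbol\gamma| .$$
Let $\theta>0$ be small and $n'=n-\lfloor\theta n\rfloor$, so that $\theta^2<\nu$ and eventually $k\le cn'$.

Fix a unit vector $\mathbf a$. If $D(\mathbf a)\le\theta^2$, at most $\lfloor\theta n\rfloor$ of the minimizing residuals exceed $\theta$ in absolute value. Some subsample of size $n'$ then has residual sum of squares below $\nu n'$. By Proposition A.1,
$$\mathbb P\{D(\mathbf a)\le\theta^2\}\le\binom n{\lfloor\theta n\rfloor}e^{-\nu n'},$$
which tends to zero for small $\theta$.

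The function $D$ is Lipschitz with constant $n^{-1}\sum_i\|\mathbf x_i\|\to_P\mathbb E\|\mathbf x\|$. A finite net of the unit sphere therefore shows that, with probability tending to one,
$$\sum_i|\mathbf a^\top\mathbf x_i+\mathbf v_i^\top\boldsymbol\gamma|\ge\tfrac12\theta^2n\|\mathbf a\|\qquad\text{for all }\mathbf a,\boldsymbol\gamma.\tag{B.2}$$
By the Cauchy–Schwarz inequality, (B.2) gives $\mathbf X^\top\mathbf M_v\mathbf X/n\ge(\theta^4/4)\mathbf I_d$.

For each $l\le d$, (B.2) also shows that the linear functional $\mathbf X\mathbf a+\mathbf V\boldsymbol\gamma\mapsto na_l$ is well defined, with norm at most $2/\theta^2$ on a subspace of $\ell^1$. The Hahn–Banach theorem represents it by a vector whose entries are at most $2/\theta^2$ in absolute value. These $d$ vectors form a matrix in $\mathcal W$. Hence $|\widehat{\mathbf W}|_\infty\le2\kappa/\theta^2$.

(ii) We work on the event (B.2). Both this event and $\widehat{\mathbf W}$ depend only on the design. For every $g\in\mathcal S_k$,
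$$\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)=\frac1{\sqrt n}\sum_i\widehat{\mathbf w}_ie_i+\frac1{\sqrt n}\sum_i\widehat{\mathbf w}_i\{m(\mathbf s_i)-g(\mathbf s_i)\}.$$
The last term is $O_P(\sqrt n\,\mathbb E|m-g|)$, which is $o_P(1)$ for a suitable $g$.

The first term has conditional variance $\boldsymbol\Gamma_n=n^{-1}\sum_i\widehat{\mathbf w}_i\widehat{\mathbf w}_i^\top\sigma_i^2=O_P(1)$. For a unit vector $\mathbf a$ and $\epsilon>0$, the identity $\widehat{\mathbf W}^\top\mathbf X=n\mathbf I_d$ gives
$$1=\frac1n\sum_i(\mathbf a^\top\widehat{\mathbf w}_i)(\mathbf a^\top\mathbf x_i)\le\frac{\|\mathbf X\|_n}\epsilon(\mathbf a^\top\boldsymbol\Gamma_n\mathbf a)^{1/2}+\frac Cn\sum_i\|\mathbf x_i\|1\{\sigma_i<\epsilon\}.$$
For small $\epsilon$, the last term is below $1/2$ with probability tending to one. So the eigenvalues of $\boldsymbol\Gamma_n$ are bounded away from zero with probability tending to one.

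The weights are bounded, and $n^{-1}\sum_i\mathbb E[e_i^21\{|e_i|>\epsilon\sqrt n\}|\mathbf s_i]\to0$ in mean for each $\epsilon>0$. The conditional Lindeberg theorem thus gives
$$\boldsymbol\Gamma_n^{-1/2}\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)\to_{\mathcal D}N(\mathbf 0,\mathbf I_d).$$

It remains to show that $\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma_n\to_P\mathbf 0$. In $n^{-1}\sum_i\widehat{\mathbf w}_i\widehat{\mathbf w}_i^\top(e_i^2-\sigma_i^2)$, split $e_i^2$ at a level $M$ and centre both parts conditionally. The bounded part has conditional variance $O(M^2/n)$. The other part has mean norm at most $C\,\mathbb E[e^21\{e^2>M\}]$. Hence this average is $o_P(1)$.

Let $\mathbf H$ be the projection matrix of the regression that defines $\widetilde{\mathbf e}$. Then
$$\widetilde{\mathbf e}-\mathbf e=(\mathbf I-\mathbf H)\boldsymbol\delta_{k_0}-\mathbf H\mathbf e.$$
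We have $\|\delta_{k_0}\|_2\to0$. The conditional mean of $\|\mathbf H\mathbf e\|_n^2$ is $n^{-1}\sum_iH_{ii}\sigma_i^2$, which is $o_P(1)$ by (B.1). Thus $n^{-1}\sum_i|\widetilde e_i^2-e_i^2|\to_P0$, and boundedness of the weights finishes the argument.

(iii) By (i), the matrix $(\mathbf X^\top\mathbf M_v\mathbf X)^{-1}\mathbf X^\top\mathbf M_v$ has norm $O_P(n^{-1/2})$. Its product with $\boldsymbol\delta_k$ is $O_P(n^{-1/2})$ because $\|\boldsymbol\delta_k\|=O_P(1)$. Its product with $\mathbf e$ has conditional mean zero and conditional variance $O_P(1/n)$. ∎

*Proof of Theorem 3.2.* By Lemma 2.2, $\mathcal S$ is infinite dimensional. If $\liminf k/n>\tau$, take $\mathbf a_n$ and $\mathcal T_n$ from Proposition A.2 with $\tau<c<\liminf k/n$. If $\tau=0$, Lemma 2.1(i) gives a unit vector $\mathbf a_n=\mathbf a$ and $g_n\in\mathcal S$ with $\mathbb P(|\mathbf a^\top\mathbf x-g_n|>1/n)\le n^{-2}$. In that case let $\mathcal T_n=\operatorname{span}\{g_n\}$.

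In both cases, Lemma A.1 gives a basis and a subsequence along which $\|\mathbf M_v\mathbf X\mathbf a_n\|\to_P0$. When the SP estimator exists, $\mathbf a_n^\top\widehat{\boldsymbol\beta}_{\rm SP}$ is conditionally normal with variance at least $\|\mathbf M_v\mathbf X\mathbf a_n\|^{-2}$. This proves (i).

For (ii), compare $\boldsymbol\beta=\mathbf 0$ with $\boldsymbol\beta=\mathbf a_n$. Under both, draw $g=\mathbf v^\top\boldsymbol\gamma$ with $\boldsymbol\gamma\sim N(\mathbf 0,M\mathbf I_k)$. Given the design, $\mathbf y\sim N(\mathbf X\boldsymbol\beta,\mathbf I+M\mathbf V\mathbf V^\top)$. The total variation distance between the two mixtures is therefore at most
$$\mathbb E\min\big\{1,\ \|(\mathbf I+M\mathbf V\mathbf V^\top)^{-1/2}\mathbf X\mathbf a_n\|\big\}.$$
As $M\to\infty$, this tends to $\mathbb E\min\{1,\|\mathbf M_v\mathbf X\mathbf a_n\|\}$, which is $o(1)$ along the subsequence. The open balls of radius $1/2$ around $\mathbf 0$ and $\mathbf a_n$ are disjoint. The two error probabilities thus sum to at least $1-o(1)$. ∎

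For the last two theorems, write $\widehat{\mathbf Z}=\mathbf M_v\mathbf X$ and $\mathbf u=\mathbf e+\boldsymbol\delta_k$. To obtain (3.1), it suffices to prove
$$\|\widehat{\mathbf Z}-\mathbf Z\|_n\to_P0,\qquad\frac{\widehat{\mathbf Z}^\top\mathbf u-\mathbf Z^\top\mathbf e}{\sqrt n}\to_P\mathbf 0,\qquad\|\widehat{\mathbf Z}\circ\mathbf M_v\mathbf u-\mathbf Z\circ\mathbf e\|_n\to_P0.\tag{B.3}$$
The first two statements give the limit of $\mathbf X^\top\mathbf M_v\mathbf X/n$ and the normal limit. The first also gives $\max_i\|\widehat{\mathbf z}_i\|=o_P(\sqrt n)$. Since $\widehat{\mathbf e}=\mathbf M_v\mathbf u-\widehat{\mathbf Z}(\widehat{\boldsymbol\beta}_{\rm SP}-\boldsymbol\beta_0)$, the third then yields $\|\widehat{\mathbf Z}\circ\widehat{\mathbf e}-\mathbf Z\circ\mathbf e\|_n\to_P0$. This implies the last limit in (3.1).

*Proof of Theorem 3.3.* (i) Let $\xi$ be a component of $\mathbf z$, and fix $\epsilon\in(0,1)$. Since $\xi\perp\mathcal S^\circ$, Lemma 2.1(ii) gives $\epsilon'>0$ such that
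$$\mathbb E[(\xi-g)^21_B]\ge(1-\epsilon)\mathbb E[\xi^2]\qquad\text{whenever }g\in\mathcal S\text{ and }\mathbb P(B^c)\le\epsilon'.$$

Put $q_i=q_{\mathbf A_{i-1}}(\mathbf s_i)$. Then $q_i/(1+q_i)$ is the leverage of observation $i$ among the first $i$ observations. By exchangeability, its mean is at most $k/i$. Markov's inequality shows that $\mathbb P_{\mathbf s}(q_{\mathbf A_{i-1}}>\epsilon)\le\epsilon'$ with probability $1-o(1)$, uniformly in $i>\epsilon n$ and in $\rho$.

Take expectations in (A.1) with $B=\{q_{\mathbf A_{i-1}}\le\epsilon\}$, sum over $i>\epsilon n$, and let $\rho\downarrow0$. This gives
$$\liminf_n\mathbb E\|\mathbf M_v\boldsymbol\xi\|_n^2\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\mathbb E[\xi^2].$$
As $\epsilon$ is arbitrary, $\mathbb E\|\mathbf P_v\boldsymbol\xi\|_n^2\to0$. Since $\widehat{\mathbf Z}=\mathbf M_v\mathbf Z_k$ and $\mathbf z_k\to\mathbf z$ in mean square, the first part of (B.3) follows.

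For the second part, $n^{-1/2}(\widehat{\mathbf Z}-\mathbf Z)^\top\mathbf e$ has conditional variance $o_P(1)$, and $\|n^{-1/2}\widehat{\mathbf Z}^\top\boldsymbol\delta_k\|\le\|\widehat{\mathbf Z}\|_n\|\boldsymbol\delta_k\|=o_P(1)$.

For the third part, the difference equals
$$(\widehat{\mathbf Z}-\mathbf Z)\circ\mathbf e-\widehat{\mathbf Z}\circ\mathbf P_v\mathbf e+\widehat{\mathbf Z}\circ\mathbf M_v\boldsymbol\delta_k .$$
In the norm $\|\cdot\|_n$, the first two terms have conditional mean squares at most $C\|\widehat{\mathbf Z}-\mathbf Z\|_n^2$ and $Cn^{-1}\sum_i(\mathbf P_v)_{ii}\|\widehat{\mathbf z}_i\|^2$. Both are $o_P(1)$, by the first part and (B.1). The norm of the last term is at most $\|\widehat{\mathbf Z}\|_n\|\boldsymbol\delta_k\|=o_P(1)$.

(ii) Here $\mathcal S^\circ\ne\mathcal S$, so $\mathcal S$ is infinite dimensional. There are $\mathbf a$, $g^\circ\in\mathcal S^\circ$ and $\epsilon>0$ with
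$$\mathbb E[(\mathbf a^\top\mathbf x-g^\circ)^2]<(1-\epsilon)\mathbf a^\top\boldsymbol\Sigma_x\mathbf a .$$
Choose $g_n\in\mathcal S$ with $\mathbb P(|g_n-g^\circ|>1/n)\le n^{-2}$, and apply Lemma A.1 with $\mathcal T_n=\operatorname{span}\{g_n\}$. Along a subsequence, $\|\mathbf M_v\mathbf X\mathbf a\|_n^2\le(1-\epsilon)\mathbf a^\top\boldsymbol\Sigma_x\mathbf a$ with probability tending to one. This proves the first assertion.

With standard normal errors, $\sqrt n\,\mathbf a^\top\boldsymbol\Sigma_x(\widehat{\boldsymbol\beta}_{\rm SP}-\boldsymbol\beta_0)$ is conditionally centred normal whenever it is defined. By the Cauchy–Schwarz inequality, its variance on the event above is at least $\mathbf a^\top\boldsymbol\Sigma_x\mathbf a/(1-\epsilon)$. The limit in (3.1) would have variance $\mathbf a^\top\boldsymbol\Sigma_x\mathbf a$. ∎

*Proof of Theorem 3.4.* The sufficiency argument is a standard series calculation in the manner of Newey (1997). The triangle and Bessel inequalities show that $\|\mathbf z_k\|_4$ and $\|e+\delta_k\|_4$ are $O(\sqrt k)$. Thus $b_k=O(k)$, and $k^4=o(n)$ implies $kb_k=o(\sqrt n)$.

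Now assume $kb_k=o(\sqrt n)$. Since $b_k\ge\|\mathbf z\|_2\|e\|_2>0$, we have $k^2=o(n)$. Also $\mathbb E\|\mathbf v\|^4\le Ck^2$, so $\mathbb E\|\mathbf V^\top\mathbf V/n-\mathbf I\|^2\to0$.

If $\mathbb E[\mathbf v\xi]=\mathbf 0$, then $\mathbb E\|\mathbf V^\top\boldsymbol\xi/n\|^2\le Ck\|\xi\|_4^2/n$. The least squares coefficient of $\xi$ on $\mathbf v$ and the norm $\|\mathbf P_v\boldsymbol\xi\|_n$ are therefore both $O_P(\sqrt{k/n}\,\|\xi\|_4)$.

Apply this to the components of $\mathbf z_k$ and to $e+\delta_k$. First, $\|\mathbf P_v\mathbf Z_k\|_n=O_P(k/\sqrt n)$, which gives the first part of (B.3). Next, the Cauchy–Schwarz inequality shows that each of
$$n^{-1/2}\|\mathbf Z_k^\top\mathbf P_v\mathbf u\|,\qquad\|\mathbf Z_k\circ\mathbf P_v\mathbf u\|_n,\qquad\|\mathbf P_v\mathbf Z_k\circ\mathbf u\|_n,\qquad\|\mathbf P_v\mathbf Z_k\circ\mathbf P_v\mathbf u\|_n$$
is $O_P(kb_k/\sqrt n)=o_P(1)$. Finally, $\mathbf z_k(e+\delta_k)-\mathbf ze$ tends to zero in mean square and has mean $\sum_{j>k}\boldsymbol\lambda_j\gamma_j=o(n^{-1/2})$. The other two parts of (B.3) follow.

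For the counterexample, let $\omega$ be a fair random sign, $U\sim U(-1,1)$ and $e\sim N(0,1)$, all independent. Put $s=x=\omega+U/2$, which determines both $\omega$ and $U$, and let $m=\psi_1=\sqrt3U$. With $E_l=\{|U|<4^{-l}\}$, define
$$D_l=\omega\,(4^l1_{E_l}-4^{l-1}1_{E_{l-1}}),\qquad l\ge1 .$$
These functions are orthogonal to each other, to $\omega$, and to every function of $U$. The normalized function $D_l/\|D_l\|_2$ has fourth moment $O(4^l)$.

Form block $l$ from $D_l/\|D_l\|_2$ and $2^l-1$ previously unused Rademacher functions of $|U|$. Rotate it by an orthogonal matrix with entries $\pm2^{-l/2}$. The rotated functions are orthonormal, and Khintchine's inequality shows that their fourth moments are bounded uniformly in $l$. List the blocks after $\psi_1$, and let $\mathcal S$ be the closed span. Then $z_k=z=\omega$ and $\delta_k=0$, so Assumption 3.1 holds with $b_k$ constant.

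Let $l$ be the largest integer with $2^{l+1}\le k$. Then $\mathcal S_k$ contains both $U$ and $\sum_{r\le l}D_r=\omega(4^l1_{E_l}-1)$. If no observation falls in $E_l$, it follows that $\mathbf M_v\mathbf X=\mathbf 0$. This event has probability at least $(1-16/k^2)^n$, which is bounded away from zero along a subsequence whenever $k^2/n\not\to0$. ∎
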